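# Selecting *k* Landmarks for a Convex Hull within a Nearly Logarithmic Factor of the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable versions of sparse subspace clustering replace the dataset by a small dictionary, whose quality depends on how well its convex hull approximates that of the data. Existing efficient methods for this approximation problem either assume well-separated vertices or enlarge the dictionary by a factor that depends on the dimension or the accuracy. We give an algorithm that does neither. For arbitrary data, any norm and any $k$, it finds at most $k$ convex combinations of data points whose Hausdorff error is within a factor $(\log k)^{1+o(1)}$ of that of the best $k$ such points. For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, its expected running time is polynomial, and nearly linear in the number of points. If the landmarks must be data points, $k^2$ of them attain the same guarantee, and $k$ of them lose a further factor $O(k)$. As a consequence, a near-separable nonnegative matrix can be factored with reconstruction error linear in the noise and independent of any condition number. The proof rounds a self-representation matrix by treating it as a Markov chain. We also show that rounding this relaxation to $O(k)$ landmarks must sometimes lose a factor $\Omega(\log k/\log\log k)$.

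## 1 Introduction

Sparse subspace clustering (SSC) [2] solves one LASSO problem per data point, with the dataset as the dictionary. Its cost is therefore at least quadratic in the number of points $N$. Matsushima and Brbić [1] obtain linear cost by selecting a subsample whose size does not depend on $N$. Their aim is a subsample on which the restricted problems stay close to the full ones. Their theorems, however, concern subspace detection under assumptions on coherence and persistent inradius. They do not compare the selected dictionary with the best one of the same size.

This comparison is a geometric question, because the optimal value of a LASSO problem depends on the dictionary only through its symmetrized convex hull. *Suppose that the hull of the data is within distance $\varepsilon$ of the hull of $k$ points. Can we efficiently find $k$ points that do almost as well?* The same question underlies archetypal analysis [3], near-separable nonnegative matrix factorization (NMF) [4] and sparse approximation of convex hulls [5].

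For $\varepsilon=0$, it suffices to list the vertices. For $\varepsilon>0$, every data point may be a vertex, and noise may move the extreme point in a given direction far along a nearly flat face. The optimal points then cannot be located, which is why recovery guarantees involve a condition number.

We show that they need not be located. Our algorithm returns at most $k$ landmarks in the hull of the data, with error at most $\alpha(k)\varepsilon$, where

$$\alpha(k)=C^{\,1+\log^*k}\,\log(2k).$$

Here $C$ is an absolute constant and $\log^*$ is the iterated logarithm. The factor does not depend on the norm, the dimension, the number of points or their geometry. The landmarks are averages of data points, and we determine, up to the factor $\alpha(k)$, the worst-case price of using data points instead.

The main step is a theorem on Markov chains. If the column maxima of a transition matrix sum to $\tau$, then $O(\tau)$ fixed distributions detect the minimum of every approximately harmonic function, with nearly logarithmic additive error.

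### 1.1 Related work

**Algorithmic aspect.** Convex self-representation programs that penalize the number of atoms were proposed in [8, 9, 10]. Our relaxation is of this kind, and the rounding is what is new. Greedy exemplar selection is studied in [1, 13, 14].

We use several earlier ideas. Random walks on a self-representation graph appear in [15], for outlier detection. Entropy increments are used to compare walks from neighboring states in [16]. Our packing of balls follows the filtering method of [17]. The $\log^*$ recursion and the fixing of forced landmarks are modeled on algorithms for asymmetric $k$-center [18, 19]. The selective sampling step is Clarkson's reweighting algorithm [6].

**Theoretical aspect.** The closest result is due to Blum, Har-Peled and Raichel [5]. Their guarantee is dimension-free, but has error $O(\varepsilon^{1/3})$ and uses $O(k/\varepsilon^{2/3})$ points. Hitting set methods [6, 7] preserve the error but multiply the size by at least the ambient dimension $M$. Guarantees for near-separable NMF [4, 10, 11, 12] keep the size $k$, but require the vertices to be well conditioned and the noise to be small relative to that conditioning. To our knowledge, no earlier polynomial-time algorithm returns $k$ points with an approximation ratio that depends only on $k$. Table 1 compares the results.

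Table 1: Guarantees for data in the unit ball when some $k$ data points have error at most $\varepsilon$.

| | Output | Error | Norm | Condition on data |
|---|---|---|---|---|
| Hitting sets [6, 7] | $O(Mk\log(Mk))$ data points | $\varepsilon$ | any | none |
| Greedy [5] | $O(k/\varepsilon^{2/3})$ data points | $O(\varepsilon^{1/3})$ | $\ell_2$ | none |
| Separable NMF [4] | $k$ data points | $O(\varepsilon/\gamma)$ | $\ell_1$ | each vertex $\gamma$-far from the hull of the others, $\varepsilon\lesssim\gamma^2$ |
| Theorem 1 | $k$ averages | $\alpha(k)\varepsilon$ | any | none |
| Theorem 3 | $km$ data points, $m\le k$ | $3(k/m)\alpha(k)\varepsilon$ | any | none |

## 2 Landmarks and convex hulls

Let $X=\{x_1,\dots,x_N\}\subset\mathbb R^M$ and $K=\operatorname{conv}X$. Fix a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. We write $X[S]$ for the data points with indices in $S\subset[N]$.

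**Definition 1** (Hull error). *For a nonempty compact set $A\subset K$, let*

$$\operatorname{err}(A)=\max_{i\in[N]}\operatorname{dist}(x_i,\operatorname{conv}A),\qquad \mathrm{OPT}_k=\min_{A\subset K,\ |A|\le k}\operatorname{err}(A).$$

By convexity, $\operatorname{err}(A)$ is the Hausdorff distance between $K$ and $\operatorname{conv}A$. Requiring $A\subset K$ costs at most a factor 2 in this distance, since landmarks outside $K$ can be moved to their nearest points in $K$.

**Definition 2** (Slack function and cap). *A slack function has the form $g(x)=\max_i\langle u,x_i\rangle-\langle u,x\rangle$ with $\|u\|_*\le1$. Given $\varepsilon>0$, its cap is $\{x\in K:g(x)\le\varepsilon\}$.*

A slack function is affine, 1-Lipschitz, nonnegative on $K$, and zero at some data point. The duality formula $\operatorname{dist}(x,\operatorname{conv}A)=\max_{\|u\|_*\le1}\min_{a\in A}\langle u,x-a\rangle$ gives

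$$\operatorname{err}(A)=\max_{g\text{ slack}}\ \min_{a\in A}g(a).\tag{1}$$

Thus $\operatorname{err}(A)\le\varepsilon$ exactly when $A$ meets every cap.

## 3 Random walk-based landmark selection

The algorithm first reduces the data to a subsample whose size is independent of $N$. This step and the complexity analysis are in Appendix A. It then alternates between learning a representation and rounding it.

### 3.1 Representation learning

We maintain a set $F$ of fixed landmarks. Each $a\in F$ comes with a slack function $g_a$, and the caps of these functions are pairwise disjoint. Let $Z$ be the union of these caps. With the remaining budget $\tau=k-|F|$, we look for nonnegative $N\times N$ matrices $W$ and $(V^a)_{a\in F}$ such that, for all $i\in[N]$ and $a\in F$,

$$\begin{gathered}
\sum_j\Big(W_{ij}+\sum_{a'\in F}V^{a'}_{ij}\Big)=1,\qquad
\Big\|x_i-\sum_j\Big(W_{ij}+\sum_{a'\in F}V^{a'}_{ij}\Big)x_j\Big\|\le\varepsilon,\\
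\sum_j\max_{i'} W_{i'j}\le\tau,\qquad
\sum_jV^a_{ij}\big(g_a(x_j)-\varepsilon\big)\le0 .
\end{gathered}\tag{2}$$

This is a convex program. The third constraint relaxes the number of landmarks. The fourth says that the average defined by a nonzero row of $V^a$ lies in the cap of $g_a$. Hence points of $Z$ can be used without spending any budget.

### 3.2 Rounding

We read $W$ as the transition matrix of a random walk, which is killed when it uses a cap. We group states that have similar distributions of both past and future positions. For each group, the normalized coordinatewise median of the future distributions gives the weights of one landmark.

The median is needed because a mean may put a little weight on very distant points, which would cause an error proportional to the diameter of the data. Appendix B gives the construction. It yields at most $41\tau$ landmarks, which together with $Z$ have error at most $\alpha_0(k)\varepsilon$, where $\alpha_0$ has the same form as $\alpha$.

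To remove the factor 41, we distinguish two cases. If every landmark is close to the hull of the others and $Z$, a sixth of them can be deleted. If one is far from that hull, it can stand in for an optimal landmark. We then fix it and solve (2) again *with the same* $\varepsilon$, so errors do not accumulate from one fixed landmark to the next.

---

**Algorithm 1** Landmark selection

**Require:** dataset $X$, number of landmarks $k$, tolerance $\varepsilon>0$

1. Obtain $S$ from Algorithm 2. Replace $X$ by $X[S]$ and $\varepsilon$ by $2\varepsilon$.
2. Set $F\leftarrow\varnothing$ and $Z\leftarrow\varnothing$.
3. Set $\tau\leftarrow k-|F|$ and solve (2). If it is infeasible, **reject**.
4. Round $W$ to a set $A$ by Theorem 2, with $A=\varnothing$ if $\tau=0$. Set $\eta\leftarrow\alpha_0(k)\varepsilon$.
5. While $|A|>\tau$:
   - (a) If some $a\in A$ is farther than $5\eta$ from $\operatorname{conv}((A\setminus\{a\})\cup Z)$, choose a slack function $g_a$ that exceeds $4\eta$ on this hull. Add $a$ to $F$, add the cap of $g_a$ to $Z$, and go to line 3.
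   - (b) Otherwise, delete at least a sixth of $A$ by Lemma 6, and set $\eta\leftarrow24\eta$.
6. Return $F\cup A$.

---

## 4 Theoretical guarantees

We state the guarantees here and prove them in Appendices B–E.

### 4.1 Arbitrary data

**Theorem 1.** *Let $X\subset\mathbb R^M$ be any set of $N$ points, with any norm, and let $k\ge1$ and $\varepsilon>0$. Algorithm 1 either rejects, in which case $\mathrm{OPT}_k>\varepsilon$, or returns a set $A\subset\operatorname{conv}X$ with*

$$|A|\le k,\qquad \operatorname{err}(A)\le\alpha(k)\,\varepsilon .$$

*It makes $O(kM\log 2N)$ passes over the data in expectation. Each pass computes the distance from every point to the hull of $O(kM^2\log(2kM))$ subsamples. The remaining work consists of $\operatorname{poly}(k,M)$ arithmetic operations and convex programs of size $\operatorname{poly}(k,M)$, with linear and norm constraints.*

The value $\mathrm{OPT}_k$ need not be known. If it is positive, start from $\varepsilon=\operatorname{diam}X$ and halve $\varepsilon$ until the first rejection. The last output has error at most $2\alpha(k)\mathrm{OPT}_k$, and the number of runs is $O(\log(2\alpha(k)\operatorname{diam}X/\mathrm{OPT}_k))$. If $\mathrm{OPT}_k=0$, then $K$ has at most $k$ vertices.

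The rounding step rests on the following theorem, which involves no geometry. For a probability vector $\nu$, write $\nu(\varphi)=\sum_i\nu_i\varphi_i$.

**Theorem 2.** *Let $W$ be a nonnegative $n\times n$ matrix with row sums at most 1 and $\sum_j\max_iW_{ij}\le\tau$, where $\tau\ge1$. With $\operatorname{poly}(n,\tau)$ arithmetic operations, one can compute a set $\mathcal N$ of at most $41\tau$ probability vectors with the following property. Suppose that $\varphi\in\mathbb R^n$ and $\psi\ge0$ satisfy $\min_i\varphi_i=0$ and*

$$\sum_jW_{ij}\varphi_j+\Big(1-\sum_jW_{ij}\Big)\psi\le\varphi_i+1\quad\text{for all }i.\tag{3}$$

*Then, for an absolute constant $C_0$,*

$$\min\Big\{\psi,\ \min_{\nu\in\mathcal N}\nu(\varphi)\Big\}\le\alpha_0(\tau):=C_0^{\,1+\log^*\tau}\log(2\tau).$$

Line 4 of Algorithm 1 uses $A=\{\sum_i\nu_ix_i:\nu\in\mathcal N\}$. No upper bound on $\varphi$ is assumed, and this is why the diameter of the data does not enter the error in Theorem 1.

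### 4.2 Subsamples, factorization and LASSO

**Theorem 3.** *Let $1\le m\le k$ be integers.*

1. *From an output of Algorithm 1, one can compute at most $km$ data points with error at most $3(k/m)\alpha(k)\varepsilon$. The additional work is independent of $N$.*
2. *If $k$ is even and $m<k/4$, there is a dataset in $\ell_\infty^k$ on which every set of at most $km$ data points has error at least $\frac{k}{4m+2}\mathrm{OPT}_k>0$.*

Hence $k^2$ subsamples compete with the best $k$ landmarks in every dimension. The second part shows that the exponent 2 cannot be lowered for this benchmark.

**Corollary 1** (Near-separable NMF). *Suppose that $x_i=x_i^\circ+e_i$ with $\|e_i\|\le\sigma$ for a given $\sigma>0$, and that all $x_i^\circ$ lie in the convex hull of $k$ of them. Regard $X$ as a matrix. One can compute column-stochastic matrices $V\in\mathbb R^{N\times k}$ and $H\in\mathbb R^{k\times N}$ such that every column of $X-XVH$ has norm at most $2\alpha(k)\sigma$. One can also take $XV$ to consist of $k$ columns of $X$, with error at most $6k\alpha(k)\sigma$.*

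Both factors $XV$ and $H$ are nonnegative when $X$ is. The corollary bounds the reconstruction error. It does not claim to recover the $k$ generating points.

For a dictionary $A$, let $f_\lambda(x;A)=\min_c\frac12\|x-Ac\|_2^2+\lambda\|c\|_1$.

**Corollary 2** (LASSO dictionaries). *Let $0<\varepsilon<1/\alpha(2k)$. Suppose that some $k$ atoms $A^*\subset\operatorname{conv}(\pm X)$, for example $k$ subsamples, satisfy $f_\lambda(x;A^*)\le f_\lambda(x;X)/(1-\varepsilon)$ for all $x$ and all $\lambda>0$. Then one can compute in polynomial time a dictionary $A$ of at most $2k$ atoms such that, for all $x$ and all $\lambda>0$,*

$$f_\lambda(x;X)\le f_\lambda(x;A)\le\frac{f_\lambda(x;X)}{1-\alpha(2k)\varepsilon}.$$

These are LASSO problems over the whole dictionary, without the zero-diagonal constraint of SSC.

### 4.3 Limits of the relaxation

**Theorem 4.** *Fix an integer $D\ge1$. For infinitely many $k$, there is a dataset with the $\ell_1$ norm for which (2) is feasible with $F=\varnothing$, $\tau=k$ and $\varepsilon=1$, while $\mathrm{OPT}_{Dk}=\Omega(\log k/\log\log k)$.*

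Thus the bound in Theorem 2 is optimal up to a factor $(\log\tau)^{o(1)}$. This is a limit of the relaxation, and we do not prove it for all efficient algorithms.

## 5 Conclusion

The best $k$ landmarks for a convex hull can be approximated within a nearly logarithmic factor, with no assumption on the data. The guarantee concerns the largest representation error and does not by itself imply subspace detection. The constants in our proofs are large, and we report no experiments. Whether a constant factor is attainable in polynomial time remains open.

# Appendices

**Outline.** Appendix A describes selective sampling and the complexity of the algorithm. Appendix B proves Theorem 2, and Appendix C derives Theorem 1. Appendix D treats subsamples and the corollaries. Appendix E proves Theorem 4.

## Appendix A: Selective sampling

### Pseudocode

Let $k'=k(M+1)$. We use the ε-net theorem [20] in the following form. There is $s=O(kM^2\log(2kM))$ such that, with probability at least $1/2$, a sample of $s$ independent points from any finitely supported distribution on $\mathbb R^M$ meets every closed halfspace of mass greater than $1/(2k')$.

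---

**Algorithm 2** Selective sampling, after Clarkson [6]

1. Give every data point weight 1.
2. Draw $s$ indices independently, in proportion to their weights, and call the resulting set $S$.
3. If $\operatorname{err}(X[S])\le\varepsilon$, return $S$.
4. From the farthest data point, obtain a slack function $g$ with $g>\varepsilon$ on $X[S]$.
5. If the data points in the cap of $g$ carry at most a $1/(2k')$ fraction of the weight, double their weights.
6. If more than $6k'\ln N$ doublings have occurred, **reject**. Otherwise go to line 2.

---

**Lemma 1.** *Algorithm 2 stops after $O(kM\log2N)$ passes in expectation. If $\mathrm{OPT}_k\le\varepsilon$, it does not reject, and the optimal error of $k$ landmarks for the dataset $X[S]$ is at most $2\varepsilon$.*

*Proof.* The cap in line 5 misses the sample. By the ε-net theorem, each pass therefore returns or doubles with probability at least $1/2$. This proves the first claim.

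Let $Q$ be an optimal set of landmarks, with $\operatorname{err}(Q)\le\varepsilon$. By Carathéodory's theorem, $Q$ lies in the hull of at most $k'$ data points. By (1), every cap contains one of these points. After $T$ doublings, one of them has weight at least $2^{T/k'}$, while the total weight is at most $Ne^{T/(2k')}$. Hence $T\le6k'\ln N$.

Finally, moving each point of $Q$ to its nearest point in $\operatorname{conv}X[S]$ adds at most $\varepsilon$ to the error. □

### Time and memory complexity

Algorithm 2 stores one weight per point. All later steps involve at most $s$ points. Line 3 of Algorithm 1 runs at most $k+1$ times, and each run is followed by one application of Theorem 2 and $O(k)$ distance computations. Distances to hulls that include $Z$ are expressed with the last constraint of (2).

For rational data and the norms $\ell_1$ and $\ell_\infty$, all these programs are linear. The same holds for the norm with unit ball $\operatorname{conv}(\pm X)$, although the programs then have size polynomial in $N$.

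The only computed coefficients passed from one instance of (2) to the next are the vectors $u$ that define the functions $g_a$. The gap between $5\eta$ and $4\eta$ in line 5(a) allows each $u$ to be shrunk slightly and rounded to a fixed number of bits, polynomial in the length of the input $(X,\varepsilon)$. Bit lengths therefore stay polynomial.

For $\ell_2$, it suffices to minimize the norm terms, and to solve the dual distance problems, to additive accuracy $\varepsilon/10$. This takes polynomial time. It multiplies the tolerances in (2) and in line 3 of Algorithm 2 by constants, and so affects only the constant $C$.

## Appendix B: Rounding a Markov chain

Two lemmas lead to Theorem 2. They share the following setting.

Let $P$ be a stochastic matrix on a finite set, with $P_{zw}\le y_w$ for all $z,w$. Put $\sigma=\sum_wy_w\ge1$, and let $\rho$ be a distribution on the states. Define

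$$\theta=\frac{2^{-28}}{\lceil\log_2(2\sigma)\rceil},\qquad G=\theta\sum_{t\ge1}(1-\theta)^{t-1}P^t,\qquad\pi=\rho G.$$

The matrix $G$ can be computed by one matrix inversion. It satisfies $G_{zw}\le y_w$ and

$$G=\theta P+(1-\theta)PG=\theta P+(1-\theta)GP.\tag{4}$$

The row $G_z$ is the *future* of the state $z$. If $\pi(z)>0$, its *past* is the distribution $B_z(o)=\rho(o)G_{oz}/\pi(z)$. On the support of $\pi$, define the pseudometric

$$\Delta(z,w)=\|G_z-G_w\|_1+\|B_z-B_w\|_1 .$$

By (4), $(1-\theta)\pi P\le\pi$. In particular, a step of $P$ never leaves the support of $\pi$.

**Lemma 2.** *If $Y\sim\pi$ and $Y'\sim P_Y$, then $\mathbb E\,\Delta(Y,Y')\le2^{-12}$.*

*Proof.* Let $\mu=y/\sigma$. Every row of $P$ or $G$ has Kullback–Leibler divergence at most $\ln\sigma$ from $\mu$. Write $J(z)=\mathrm{KL}(G_z\|\mu)\ge0$.

We first compare futures. For any mixture $\bar p=\sum_a\lambda_ap_a$,

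$$\sum_a\lambda_a\mathrm{KL}(p_a\|\bar p)=\sum_a\lambda_a\mathrm{KL}(p_a\|\mu)-\mathrm{KL}(\bar p\|\mu).$$

Applying this to $G_z=\theta P_z+(1-\theta)\sum_wP_{zw}G_w$ gives

$$(1-\theta)\sum_wP_{zw}\mathrm{KL}(G_w\|G_z)\le\theta\ln\sigma+(1-\theta)(PJ)(z)-J(z).$$

Average over $z\sim\pi$ and use $(1-\theta)\pi P\le\pi$. This yields

$$\mathbb E\,\mathrm{KL}(G_{Y'}\|G_Y)\le\frac{\theta\ln\sigma}{1-\theta}.\tag{5}$$

We next compare pasts. Generate $O\sim\rho$, then $Y\sim G_O$, then $Y'\sim P_Y$. Also let $Y_1\sim P_O$. Put $\iota(o,z)=\ln(B_z(o)/\rho(o))$. By (4), the law of $(O,Y)$ is the mixture of the laws of $(O,Y_1)$ and $(O,Y')$ with weights $\theta$ and $1-\theta$. Given $(Y,Y')$, the law of $O$ is $B_Y$. Therefore

$$\mathbb E\,\mathrm{KL}(B_Y\|B_{Y'})=\mathbb E\,\iota(O,Y)-\mathbb E\,\iota(O,Y')=\frac{\theta}{1-\theta}\big(\mathbb E\,\iota(O,Y_1)-\mathbb E\,\iota(O,Y)\big).$$

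The term $\mathbb E\,\iota(O,Y)$ is the mutual information $I(O;Y)$, which is nonnegative. Moreover,

$$\mathbb E\,\iota(O,Y_1)=I(O;Y_1)-\mathbb E\,\mathrm{KL}\big(\mathrm{law}(O\mid Y_1)\,\|\,B_{Y_1}\big)\le I(O;Y_1)\le\mathbb E\,\mathrm{KL}(P_O\|\mu)\le\ln\sigma .$$

So the bound in (5) also holds for $\mathbb E\,\mathrm{KL}(B_Y\|B_{Y'})$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\,\Delta(Y,Y')\le2\sqrt{2\theta\ln\sigma/(1-\theta)}\le2^{-12}.\qquad\square$$

**Lemma 3.** *One can compute at most $2\sigma$ probability vectors $\nu_c$, and a set $\Gamma$ in the support of $\rho$ with $\rho(\Gamma)\ge1/2$, such that the following holds. For every $\varphi\ge0$ with $P\varphi\le\varphi+1$ and every $o\in\Gamma$,*

$$\min_c\nu_c(\varphi)\le8\,(\varphi_o+2/\theta).$$

*Proof.* Let $\delta=1/64$. Call a state $z$ in the support of $\pi$ *stable* if $\sum_wP_{zw}\Delta(z,w)\le\delta$. Let $\Omega_0$ be the set of the other states in that support. Lemma 2 and Markov's inequality give $\pi(\Omega_0)\le\delta$.

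*Groups.* If $z$ is stable, the closed $\Delta$-ball of radius $2\delta$ around $z$ has $P_z$-mass at least $1/2$. Its $y$-mass is therefore at least $1/2$. Choose a maximal set of stable states whose pairwise distances exceed $4\delta$. Their balls are disjoint, so there are at most $2\sigma$ chosen states.

Assign every stable state to a chosen state $c$ within distance $4\delta$. This partitions the stable states into groups $\Omega_c$. Let $\pi_c=\pi(\cdot\mid\Omega_c)$.

*Medians.* For each state $w$, let $v_c(w)$ be a median of $G_{zw}$ under $z\sim\pi_c$. Then

$$|v_c(w)-G_{cw}|\le2\,\mathbb E_{z\sim\pi_c}|G_{zw}-G_{cw}|.$$

Summing over $w$ gives $\|v_c-G_c\|_1\le8\delta$, so $\|v_c\|_1\ge1/2$. Define $\nu_c=v_c/\|v_c\|_1$.

*Entering a group.* For $\rho(o)>0$, put

$$\lambda_{oc}=\frac{\pi(\Omega_c)B_c(o)}{\rho(o)},\qquad e_{oc}=\sum_{z\in\Omega_c}\big|G_{oz}-\lambda_{oc}\pi_c(z)\big|,\qquad\beta_{oc}=\max\{0,\ \lambda_{oc}/2-e_{oc}\}.$$

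Since $\rho(o)e_{oc}=\sum_{z\in\Omega_c}\pi(z)|B_z(o)-B_c(o)|$, we have $\mathbb E_{o\sim\rho}\sum_ce_{oc}\le4\delta$. Also $\lambda_{oc}\ge G_o(\Omega_c)-e_{oc}$, so

$$\sum_c\beta_{oc}\ge\frac12-\Big(\frac12G_o(\Omega_0)+\frac32\sum_ce_{oc}\Big).$$

The expression in parentheses is nonnegative and has mean at most $6.5\,\delta<1/8$. By Markov's inequality, the set $\Gamma=\{o:\rho(o)>0,\ \sum_c\beta_{oc}\ge1/4\}$ has $\rho(\Gamma)\ge1/2$.

*A pointwise bound.* Fix $w$ and $c$. The set $\{z\in\Omega_c:G_{zw}\ge v_c(w)\}$ has $\pi_c$-mass at least $1/2$, so its $G_o$-mass is at least $\beta_{oc}$. Hence

$$(G^2)_{ow}\ge\sum_c\beta_{oc}v_c(w)\quad\text{for every }w.$$

Since $P^t\varphi\le\varphi+t$, we have $G\varphi\le\varphi+1/\theta$. For $o\in\Gamma$, nonnegativity of $\varphi$ now gives

$$\varphi_o+2/\theta\ge(G^2\varphi)_o\ge\sum_c\beta_{oc}\|v_c\|_1\,\nu_c(\varphi)\ge\tfrac18\min_c\nu_c(\varphi).\qquad\square$$

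Lemma 3 handles half of any given distribution of starting states. A short recursion extends it to all states.

**Proof of Theorem 2.** Let $y_j=\max_iW_{ij}$ and $U_0=[n]$. We construct decreasing sets $U_\ell$ and write $\tau_\ell=\sum_{j\in U_\ell}y_j$. We stop at the first index $L$ with $\tau_L<1/2$.

*Construction.* At level $\ell<L$, define $P$ on $U_\ell\cup\{\dagger\}$ as follows. It agrees with $W$ on $U_\ell\times U_\ell$ and sends the remaining mass to the absorbing state $\dagger$. With $y_\dagger=1$, the parameter of Lemma 3 is $\sigma=\tau_\ell+1\le3\tau_\ell$.

Apply Lemma 3 to this chain $b_\ell=\lceil\sqrt{\tau/\tau_\ell}\rceil$ times. Each time, take $\rho$ proportional to $y$ on those states of $U_\ell$ that have not yet appeared in a set $\Gamma$. Stop early if their $y$-mass is zero. Let $U_{\ell+1}$ consist of the states that remain, so that $\tau_{\ell+1}\le2^{-b_\ell}\tau_\ell$.

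Condition each resulting vector on $U_\ell$ and put it in $\mathcal N$, discarding any vector concentrated on $\dagger$.

*Size.* Since $\tau_\ell\le2^{-\ell}\tau$,

$$|\mathcal N|\le\sum_{\ell<L}6\tau_\ell b_\ell\le12\sum_{\ell<L}\sqrt{\tau\tau_\ell}\le\frac{12\,\tau}{1-2^{-1/2}}\le41\tau .$$

*Number of levels.* For $\ell<L$, the ratios $r_\ell=\tau/\tau_\ell$ lie in $[1,2\tau]$ and satisfy $r_{\ell+1}\ge r_\ell2^{\sqrt{r_\ell}}$. They reach 256 within eight levels, and from then on $r_{\ell+2}\ge2^{r_\ell}$. Thus $L=O(1+\log^*\tau)$.

*Guarantee.* Let $\varphi$ and $\psi$ satisfy the hypotheses, and define

$$R_\ell=\min\Big\{\psi,\ \min_{\nu\in\mathcal N}\nu(\varphi),\ \min_{i\notin U_\ell}\varphi_i\Big\}.$$

We must bound $R_0$. At level $\ell<L$, restrict $\varphi$ to $U_\ell$ and extend it by $\varphi_\dagger=R_\ell$. By (3), the extension satisfies $P\varphi\le\varphi+1$.

Each vector produced at this level is a mixture of a member of $\mathcal N$ and the point mass at $\dagger$, or is that point mass. Its average of $\varphi$ is therefore at least $R_\ell$. Let $t=O(\log2\tau)$ bound $2/\theta$ at all levels. Lemma 3 gives $R_\ell\le8(\varphi_o+t)$ for every $o\in U_\ell\setminus U_{\ell+1}$, and so

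$$R_\ell\le8(R_{\ell+1}+t).$$

Finally, apply (3) at a state $i$ with $\varphi_i=0$. Since $\sum_{j\in U_L}W_{ij}\le\tau_L<1/2$, we obtain $R_L\le2$. It follows that $R_0\le8^L(2+2t)\le\alpha_0(\tau)$ for a suitable $C_0$. We take $C_0$ large enough that $\alpha_0\ge1$. □

## Appendix C: At most *k* landmarks

Three lemmas analyze lines 2–6 of Algorithm 1. In them, $X$, $K$, $\mathrm{OPT}_k$ and $\varepsilon$ refer to the instance after line 1.

**Lemma 4.** *Suppose that the caps associated with $F$ are pairwise disjoint. If $\mathrm{OPT}_k\le\varepsilon$, then (2) is feasible. Whenever (2) is feasible, line 4 gives $|A|\le41\tau$ and $\operatorname{err}(A\cup Z)\le\alpha_0(k)\varepsilon$.*

*Proof.* Let $Q\subset K$ have at most $k$ points and error at most $\varepsilon$. By (1), it meets each of the $|F|$ disjoint caps, so $|Q\setminus Z|\le\tau$.

Write each $q\in Q$ as a convex combination $\sum_jL_{qj}x_j$. Choose convex weights $H_{iq}$ with $\|x_i-\sum_qH_{iq}q\|\le\varepsilon$. Set $W_{ij}=\sum_{q\notin Z}H_{iq}L_{qj}$, and define $V^a$ by the same sum over the points $q$ in the cap of $g_a$. Then $\max_iW_{ij}\le\sum_{q\notin Z}L_{qj}$, and these bounds sum to at most $\tau$. The other constraints in (2) hold by construction.

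Now take any feasible solution and any slack function $g$. Put $\varphi_i=g(x_i)/\varepsilon$ and $\psi=\min_Zg/\varepsilon$. If $Z$ is empty, the rows of $W$ sum to 1, and we take any $\psi>\alpha_0(k)$.

The function $g$ is affine and 1-Lipschitz, and each nonzero row of $V^a$ defines an average in $Z$. So (2) implies (3). For $\tau\ge1$, Theorem 2 gives $\min_{A\cup Z}g\le\alpha_0(k)\varepsilon$. For $\tau=0$, we have $W=0$, and (3) gives $\psi\le1$. In both cases, (1) completes the proof. □

**Lemma 5.** *Let $\operatorname{err}(A\cup Z)\le\eta$ with $\eta\ge\varepsilon$. Suppose that $a\in A$ is farther than $5\eta$ from $K'=\operatorname{conv}((A\setminus\{a\})\cup Z)$. Then some slack function $g_a$ exceeds $4\eta$ on $K'$. The cap of any such function is disjoint from $Z$, and every point $p$ in this cap satisfies*

$$g(a)\le2g(p)+2\eta\quad\text{for every slack function }g.\tag{6}$$

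*Proof.* By duality, there is $u$ with $\|u\|_*\le1$ and $\langle u,a-p'\rangle>5\eta$ for all $p'\in K'$. Its slack function is nonnegative at $a$, so it exceeds $5\eta$ on $K'$.

Let $g_a$ be any slack function exceeding $4\eta$ on $K'$. Its cap misses $Z$ because $4\eta>\varepsilon$. A point $p$ of this cap lies within $\eta$ of $\lambda a+(1-\lambda)p'$ for some $p'\in K'$ and $\lambda\in[0,1]$. Evaluating $g_a$ gives $4\eta(1-\lambda)\le\varepsilon+\eta\le2\eta$, so $\lambda\ge1/2$.

For any slack function $g$, it follows that $g(p)+\eta\ge\lambda g(a)+(1-\lambda)g(p')\ge g(a)/2$. □

**Lemma 6.** *Let $\operatorname{err}(A\cup Z)\le\eta$, and suppose that every $a\in A$ is within $5\eta$ of $\operatorname{conv}((A\setminus\{a\})\cup Z)$. One can find $A'\subset A$ with $|A'|\le\frac56|A|$ and $\operatorname{err}(A'\cup Z)\le24\eta$.*

*Proof.* For each $a$, fix a convex combination of $(A\setminus\{a\})\cup Z$ within $5\eta$ of $a$. Let $H_{aa'}$ be its weight on $a'\in A\setminus\{a\}$.

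Split $A$ into two sides by inserting its elements one at a time. Put each $a$ on the side with the smaller sum of $H_{aa'}+H_{a'a}$ over the elements already there. The total weight within the sides is then at most $|A|/2$. Hence at least $|A|/3$ elements put weight at most $3/4$ on their own side. One side contains a set $E$ of at least $|A|/6$ such elements. Let $A'=A\setminus E$.

Let $g$ be a slack function. By (1), some point of $A\cup Z$ has $g\le\eta$. If this point lies in $A'\cup Z$, we are done. Otherwise it is some $a\in E$, whose combination puts weight at least $1/4$ on $A'\cup Z$. Then

$$\tfrac14\min_{A'\cup Z}g\le g(a)+5\eta\le6\eta.$$

The claim follows from (1). □

**Proof of Theorem 1.** By Lemma 5, the caps remain pairwise disjoint. Lemmas 1 and 4 therefore show that the algorithm does not reject when the original instance has $\mathrm{OPT}_k\le\varepsilon$.

Line 5(a) can run only when $\tau\ge1$, and it lowers $\tau$ by one. After each execution of line 4, line 5(b) runs at most 21 times, because $41(5/6)^{21}<1$. So the algorithm terminates and returns at most $|F|+\tau=k$ points.

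Let $\varepsilon$ now denote the original tolerance, and put $\bar\eta=24^{21}\alpha_0(k)\cdot2\varepsilon$. By Lemmas 4 and 6, the inequalities $\operatorname{err}(A\cup Z)\le\eta\le\bar\eta$ hold for the dataset $X[S]$ each time the condition in line 5 is tested.

Take any slack function $g$ of $X[S]$. At termination, some $p\in A\cup Z$ has $g(p)\le\bar\eta$. Either $p$ belongs to the output, or it lies in the cap of some $a\in F$. In the second case, (6) gives $g(a)\le4\bar\eta$. By (1), the output has error at most $4\bar\eta$ on $X[S]$.

Its error on $X$ is thus at most $4\bar\eta+\varepsilon\le\alpha(k)\varepsilon$, for a suitable $C$. The complexity bounds are in Appendix A. □

## Appendix D: Subsamples and applications

**Proof of Theorem 3.** *Part 1.* Let $A$ be the output, regarded as a matrix, and let $\eta=\alpha(k)\varepsilon$. For each $i\in S$, choose a probability vector $h_i\in\mathbb R^{|A|}$ with $\|x_i-Ah_i\|\le\eta$.

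Each landmark is given as a convex combination $a=\sum_{i\in S}\nu_ix_i$. The vectors $h_i$ lie in an affine space of dimension at most $k-1$. By Carathéodory's theorem, we can compute a probability vector $\nu'$ with at most $k$ nonzero entries and $\sum_i\nu_i'h_i=\sum_i\nu_ih_i$. Then $a'=\sum_i\nu_i'x_i$ satisfies $\|a-a'\|\le2\eta$.

For each landmark, keep the $m$ points with the largest weights $\nu_i'$, or all of them if there are fewer. Their total weight is at least $m/k$.

For a slack function $g$, some landmark has $g(a)\le\eta$, and hence $\sum_i\nu_i'g(x_i)\le3\eta$. Since $g\ge0$, one of its kept points has $g\le3\eta k/m$. Now apply (1).

*Part 2.* Let $h=k/2$, and let $e_1,\dots,e_h,f_1,\dots,f_h$ be the standard basis of $\mathbb R^k$. The data points are $e_a+f_j$ and $hf_j$, for $a,j\in[h]$.

Consider the landmarks $hf_j$ and $q_a=e_a+\frac1h\sum_jf_j$. They lie in the hull of the data. The point $(1-\frac1h)q_a+\frac1h(hf_j)$ is within $1/h$ of $e_a+f_j$, so $\mathrm{OPT}_k\le1/h$.

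Given at most $km=2hm$ data points, there is an index $a$ for which the set $J=\{j:e_a+f_j\text{ is selected}\}$ has size at most $2m<h$. Take $j\notin J$, and suppose that a convex combination of the selected points is within $\eta$ of $e_a+f_j$. It puts weight at least $1-\eta$ on the points $e_a+f_{j'}$ with $j'\in J$. Each of these weights is at most $\eta$, as coordinate $f_{j'}$ shows. Hence $\eta\ge1/(2m+1)$, which gives the stated ratio. In particular, the hull has more than $k$ vertices, so $\mathrm{OPT}_k>0$. □

**Proof of Corollary 1.** The noisy versions of the $k$ generating points have error at most $2\sigma$. Apply Theorem 1 with $\varepsilon=2\sigma$. For the second claim, apply Theorem 3 with $m=1$. In both cases, $H$ is obtained from one distance computation per point. □

**Proof of Corollary 2.** Let $K=\operatorname{conv}(\pm X)$, and give the span of $X$ the norm whose unit ball is $K$.

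We have $f_\lambda(x_i;X)\le\lambda$. So a minimizer $c_\lambda$ for $f_\lambda(x_i;A^*)$ satisfies

$$\|c_\lambda\|_1\le\frac1{1-\varepsilon},\qquad\|x_i-A^*c_\lambda\|_2^2\le\frac{2\lambda}{1-\varepsilon}.$$

Taking a limit point as $\lambda\to0$ gives $(1-\varepsilon)x_i\in\operatorname{conv}(\pm A^*)$. Hence the dataset $\pm X$ has $\mathrm{OPT}_{2k}\le\varepsilon$.

Theorem 1 yields $A\subset K$ with $|A|\le2k$ and $K\subset\operatorname{conv}A+\eta K$, where $\eta=\alpha(2k)\varepsilon<1$. Comparing support functions gives $(1-\eta)K\subset\operatorname{conv}A\subset K$.

Thus every $Xc$ equals some $Ac'$ with $\|c'\|_1\le\|c\|_1/(1-\eta)$. Conversely, every $Ac'$ equals some $Xc$ with $\|c\|_1\le\|c'\|_1$. Both inequalities follow. □

## Appendix E: Lower bound for the relaxation

We use a theorem of Erdős and Sachs [21]: for all integers $r,\gamma\ge3$, there is a simple $r$-regular graph with girth at least $\gamma$ and at most $r^{O(\gamma)}$ vertices.

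**Proof of Theorem 4.** *The graph.* Let $T\ge2$ and $b=8DT^2$. Take a $2b$-regular graph of girth greater than $4T$ on $n$ vertices, where $2b<n\le(2b)^{O(T)}$. Orient it along Euler tours, so that all in-degrees and out-degrees equal $b$.

Form layers $0,\dots,T$, each a copy of the vertex set. Join $(v,s)$ to $(w,s+1)$ whenever $v\to w$ is an arc. An undirected cycle in the layered graph projects to a closed non-backtracking walk of the same length. Hence the layered graph also has girth greater than $4T$.

We need one consequence. Suppose that directed paths join each of $a,a'$ in layer 0 to each of $c,c'$ in layer $s$. Then *the paths $a\to c$ and $a'\to c'$ meet.* Indeed, the four paths have at most $4T$ edges, so they form a tree. If these two paths were disjoint, some edge of the tree would separate them. The paths $a\to c'$ and $a'\to c$ would then cross that edge in opposite directions, contrary to its orientation.

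*The data.* Let $W$ move to a uniformly random out-neighbor, and from layer $T$ to an absorbing state $\dagger$. For each vertex $i$, let $x_i\in\mathbb R^{(T+1)n}$ list the probabilities that the walk from $i$ visits each vertex of the layered graph, including its starting vertex. Let $x_\dagger=0$.

The vector $x_i-\sum_jW_{ij}x_j$ is a standard basis vector, or zero when $i=\dagger$. Also $\sum_j\max_iW_{ij}=Tn/b+1$. So (2) is feasible with $\varepsilon=1$ and $\tau=k:=\lceil Tn/b\rceil+1$. Our choice of $b$ gives

$$\frac{Dk(T+1)}n\le\frac{DT(T+1)}b+\frac{2D(T+1)}n\le\frac12.\tag{7}$$

*The error in one layer.* Take any $Dk$ landmarks in the hull of the data. For each $a$ in layer 0, let $\hat x_a$ be any convex combination of them. Fix a layer $s$. On pairs $(a,c)$ from layers 0 and $s$, define

$$p(a,c)=x_a(c)/n,\qquad q(a,c)=\hat x_a(c)/n,\qquad\xi=\|p-q\|_1 .$$

The measure $p$ is the law of the endpoints of a random directed path. Its support $E$ consists of the pairs joined by a path, and that path is unique.

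The landmarks are nonnegative, so $q$ is a sum of at most $Dk$ nonzero product measures $q_j$. Let $\lambda_j$ be the mass of $q_j$, and let $\epsilon_j$ be the fraction of this mass outside $E$. Then $\sum_j\lambda_j\ge1-\xi$ and $\sum_j\lambda_j\epsilon_j\le\xi$.

Draw $(a,c)$ and $(a',c')$ independently from $q_j/\lambda_j$. Because this is a product measure, the four pairs $(a,c),(a,c'),(a',c),(a',c')$ all lie in $E$ with probability at least $1-4\epsilon_j$.

If $\epsilon_j<1/4$, the property above and an averaging argument give one path such that the set $E_j\subset E$ of pairs whose paths meet it satisfies

$$q_j(E_j)\ge\lambda_j(1-4\epsilon_j).$$

If $\epsilon_j\ge1/4$, the same inequality holds with $E_j=\varnothing$.

Under $p$, the path is uniformly distributed in each of its layers, so $p(E_j)\le(T+1)/n$. By (7),

$$1-5\xi\le q\Big(\bigcup_jE_j\Big)\le p\Big(\bigcup_jE_j\Big)+\xi\le\frac12+\xi .$$

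Therefore $\xi\ge1/12$.

*Conclusion.* Summing over the $T+1$ layers shows that the average of $\|x_a-\hat x_a\|_1$ is at least $(T+1)/12$. Hence $\mathrm{OPT}_{Dk}\ge(T+1)/12$. Finally, $k\ge2T$ and, for fixed $D$, $\log k=O(T\log T)$. Letting $T\to\infty$ proves the theorem. □
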